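# THE RING LOADING PROBLEM WITH RANDOM DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every pair of nodes in an $n$-node ring has a traffic demand which must be sent whole along one of its two routes, and the largest link load is to be minimized. We determine how far the optimum lies above the linear programming bound when the demands are independent, with a common density that is continuous and positive on a compact interval and zero elsewhere. The negative logarithm of the gap has order $n^{3/2}$ if the interval avoids $0$, and order $n^{3/2}\sqrt{\ln n}$ if it begins at $0$. After explicit normalization it converges in distribution to
$$\int_0^1\sqrt{\mathbf e(t)}\,dt,$$
where $\mathbf e$ is a standard Brownian excursion.

For the integer demands obtained by scaling and rounding down, we find the limiting probability that the rounded-up bound is exact. When these integers are polynomially bounded, a polynomial-time algorithm finds an optimal routing with probability tending to $1$.

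**Key words.** ring loading, integrality gap, number partitioning, Brownian excursion

**AMS subject classifications.** 90B10, 90C10, 60C05, 68Q87

## 1. Introduction.

In a bidirectional optical ring, the traffic between two nodes travels either clockwise or counterclockwise, and the ring must be equipped to carry the load on its busiest link. Choosing the directions optimally is NP-hard [3]. If demands may be divided between the two directions, the problem becomes an easy linear program, whose value is a lower bound for the capacity required.

Schrijver, Seymour, and Winkler [11] proved that this bound is never off by more than $3/2$ times the largest demand. They also ran experiments on random data, which suggest something much stronger. Among the trials in which their exact search finished, the bound equalled the optimum in 63% of the rings with 8 nodes and in 99% of those with 24 to 32 nodes. They cautioned that discarding the unfinished searches biases these figures.

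How accurate is the bound on a random ring? We answer this question asymptotically. Everything turns out to depend on the pair of links which separates the most traffic. That traffic must be shared between the two links as evenly as possible, which is a number partitioning problem. Only a small fraction of the partitions can be used, however, since the others overload some different part of the ring. The number of usable partitions is governed by the spare capacity around the ring, and the profile of this spare capacity is a Brownian excursion.

## 2. Notation and the model.

Nodes and links are labelled by the integers modulo $n$, with link $k$ joining nodes $k$ and $k+1$. Each pair $e$ of nodes has a nonnegative *demand*. A *routing* assigns to each demand one of its two routes. The *load* $L_k$ is the total demand sent through link $k$, and the *ringload* is $\max_k L_k$. We write $L^{\rm opt}$ for the least ringload of a routing, and $L^*$ for the least ringload of a *split routing*, in which demands may be divided.

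A *cut* is a pair $c=\{g,h\}$ of distinct links. It separates the nodes into two *sides*, and a demand *crosses* $c$ if its ends lie on different sides. Let $D_c$ be the total demand crossing $c$, and let $M=\max_c D_c$. A cut attaining $M$ is *heaviest*.

A demand which does not cross $c$ has one route containing both links of $c$ and one containing neither. Given a routing of some of the demands, let the *waste* $W_c$ be the total demand sent through both links of $c$. When all demands are routed,
$$L_g+L_h=D_c+2W_c. \tag{2.1}$$

We use two facts from [11]. The first is Proposition 4.2 there, a case of the Okamura–Seymour theorem [10]. The second comes from Proposition 4.1 and the proof of Theorem 5.1 there; see also [4, Theorem 1]. Both have polynomial algorithms.

**PROPOSITION 2.1.** (a) *If nonnegative capacities $C_k$ satisfy $D_{\{g,h\}}\le C_g+C_h$ for every cut, then some split routing respects them. In particular, $L^*=M/2$.*

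(b) *If all demands are at most $D$, then any split routing can be turned into a routing while raising the load of each link by at most $3D/2$.*

Write a pair of nodes, or of links, as $\{i,i+\ell\}$ with $1\le \ell\le n/2$. We call $\ell$ its *length*, $x=n-2\ell$ its *skew*, and $t=2i/n\in\mathbb R/\mathbb Z$ its *position*. Thus demands and cuts have skews $x_e,x_c$ and positions $t_e,t_c$. Exactly $(n^2-x_c^2)/4$ demands cross $c$. Put $m=\lfloor n/2\rfloor$ and $c_k=\{k,k+m\}$.

We need three geometric observations. Distance in $\mathbb R/\mathbb Z$ is denoted by $\|\cdot\|$.

* **(G1)** If $e$ does not cross $c$, then $\|t_e-t_c\|\le 2(x_e+x_c)/n$.
* **(G2)** Among the $n$ demands of a given skew $x>0$, exactly $(x_c-x)^+/2$ have a short route containing both links of $c$. Exactly $x+(x_c-x)^+/2$ have a long route containing both.
* **(G3)** The long route of a demand of skew $x>0$ contains both links of $c_k$ for exactly $x$ values of $k\in\mathbb Z_n$.

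For (G1), the ends of $e$ are at least $(n-x_e)/2$ apart within an arc of at most $(n+x_c)/2$ nodes. Each is therefore within $(x_e+x_c)/2$ steps of a link of $c$, and $\|2g/n-2h/n\|\le x_c/n$ for $c=\{g,h\}$. For (G2) and (G3), a route of $j$ links contains both links of a cut of length $\ell$ in exactly $(j-\ell)^++(j-n+\ell)^+$ of its $n$ rotations.

Now fix $\alpha\ge0$ and a probability density $f$ which is continuous and strictly positive on $[\alpha,\alpha+1]$ and zero elsewhere. Any compact interval of nonnegative reals can be scaled to this form. We study two random instances.

> **REAL INSTANCE:** The $\binom n2$ demands $d_e$ are independent with density $f$.
>
> **INTEGER INSTANCE:** The demands are $a_e=\lfloor qd_e\rfloor$, where $q=q(n)\ge2$ is an integer.

If $f$ is uniform on $[0,1]$, then the $a_e$ are uniform on $\{0,\dots,q-1\}$. Let $d$ have density $f$, mean $\mu$, and variance $\sigma^2$. Define
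$$\kappa=\begin{cases}\mathbb E[1/d]&\text{if }\alpha>0,\\ \tfrac12 f(0)\ln n&\text{if }\alpha=0,\end{cases}\qquad A_n=\pi\sqrt{\frac{\sigma\kappa}{12}}\;n^{3/2},\qquad \Xi=\int_0^1\sqrt{\mathbf e(t)}\,dt .$$
"With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$. Implicit constants may depend on $f$ and on other fixed parameters, but not on $q$ or on a cut under discussion.

## 3. Worst case and typical case.

Work since [11] has concentrated on the worst case. With $D$ the largest demand, the bound $L^{\rm opt}-L^*\le\frac32D$ was lowered to $\frac{19}{14}D$ by Skutella [12], to $\frac{13}{10}D$ by Däubel [4], and to $\frac54D$ by Unda [13]. The gap can exceed $D$ [12]; see [7] and [13] for recent examples. Khanna [9] gave a polynomial-time approximation scheme. These results do not say whether the gap of a random instance tends to zero, and we know of no earlier probabilistic analysis of it.

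Our results, which concern only the random instances just defined, are as follows.

**THEOREM 3.1.** *For the real instance,*
$$\frac1{A_n}\ln\frac1{L^{\rm opt}-L^*}\longrightarrow \Xi\qquad\text{in distribution.}$$

For demands uniform on $[0,1]$ we have $A_n\approx0.345\,n^{3/2}\sqrt{\ln n}$.

**THEOREM 3.2.** *For the integer instance, if $(\ln q)/A_n\to\tau\in[0,\infty]$, then*
$$\mathbb P\bigl(L^{\rm opt}=\lceil L^*\rceil\bigr)\longrightarrow\mathbb P(\Xi>\tau).$$
*In particular, $L^{\rm opt}=\lceil L^*\rceil$ w.h.p. whenever $\ln q=o(A_n)$.*

**THEOREM 3.3.** (a) *If $q\le n^{O(1)}$, a polynomial-time algorithm w.h.p. finds a routing of the integer instance with ringload $\lceil L^*\rceil$. Such a routing is optimal.*

(b) *If $f$ is uniform on $[0,1]$, an algorithm using polynomially many arithmetic operations w.h.p. finds a routing of the real instance with ringload at most $L^*+n^{-\gamma\ln n}$, for some constant $\gamma>0$.*

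The closest precedents concern number partitioning. Karmarkar, Karp, Lueker, and Odlyzko [8] showed that the best partition of $N$ random reals has difference of order $\sqrt N\,2^{-N}$. Borgs, Chayes, and Pittel [2] showed that perfect partitions of random integers disappear abruptly when the integers reach about $N$ bits. On the ring, about $n^2/4$ numbers are being partitioned, yet the exponent is only about $n^{3/2}$, and it remains random in the limit.

Several of our tools have earlier sources. Lemma 5.2 adapts the second moment argument of [8]. Repairing a linear programming solution by random subset sums is an idea of Dyer and Frieze [5]. Lemma 4.1 is an isolation statement in the spirit of Beier and Vöcking [1]. The exponential weighting in section 6 is the one used for integer partitions, as in Fristedt [6].

## 4. The heaviest cut.

We first show that one cut is well ahead of all the others.

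**LEMMA 4.1.** *In the real instance, and in the instance $(a_e/q)$ for any $q=q(n)$, the following holds w.h.p. We have $M=\Theta(n^2)$, the heaviest cut $c^*$ has skew at most $n^{2/3}$, and $D_c\le M-n^{1/3}$ for all $c\ne c^*$.*

*Proof.* In either instance the demands are bounded, and their mean $\mu'$ is bounded away from $0$. By Hoeffding's inequality, w.h.p. $D_c=\mu'(n^2-x_c^2)/4+O(n\ln n)$ for all $c$. This gives the first two assertions.

Choose intervals $I^-\subseteq[\alpha,\alpha+\frac14]$ and $I^+\subseteq[\alpha+\frac34,\alpha+1]$ of the same probability $\beta>0$. Moving $d_e$ from $I^-$ to $I^+$ raises both $d_e$ and $a_e/q$ by at least $1/3$.

Fix a cut $c$ and consider the at most $4n$ demands incident with an end of one of its links. For such a demand, call $I^+$ *favorable* and $I^-$ *unfavorable* if it crosses $c$, and reverse the names otherwise. Put $\delta=n^{-3/5}$. Independently with probability $\delta$, replace each unfavorable value by a fresh sample conditioned to be favorable. This turns the vector $\mathbf d=(d_e)$ into a vector $\mathbf d'$.

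Let $c'\ne c$, and let $g$ be a link of $c$ which is not in $c'$. For any node $v\notin\{g,g+1\}$, exactly one of $\{v,g\}$ and $\{v,g+1\}$ crosses $c$, while both or neither cross $c'$. So at least $n-2$ of the demands considered cross exactly one of $c$ and $c'$. Each is replaced with probability $\beta\delta$, and its replacement raises $D_c-D_{c'}$ by at least $1/3$. No replacement lowers this difference. By Chernoff's bound, with probability $1-o(n^{-2})$ all the differences $D_c-D_{c'}$ rise by at least $n^{1/3}$.

The law of $\mathbf d'$ has density $\prod(1+\delta\xi_e)$ with respect to that of $\mathbf d$, where $\xi_e$ is $1$ at favorable values, $-1$ at unfavorable values, and $0$ elsewhere. Evaluated at $\mathbf d'$, the $\xi_e$ are independent with mean at most $\delta$. Hence, with probability $1-o(n^{-2})$, the density at $\mathbf d'$ is at most
$$\exp\bigl(4n\delta^2+\delta\sqrt n\ln n\bigr)=1+o(1).$$

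Let $G_c$ be the event that $c$ is a heaviest cut, and $G'_c$ the event that it exceeds every other cut by at least $n^{1/3}$. We have shown that
$$\mathbb P(\mathbf d\in G_c)\le\mathbb P(\mathbf d'\in G_c')+o(n^{-2})\le(1+o(1))\,\mathbb P(\mathbf d\in G'_c)+o(n^{-2}).$$
Sum over $c$. The events $G_c$ cover the probability space and the events $G'_c$ are disjoint, so w.h.p. some $G'_c$ occurs. □

Next we describe how far behind the other cuts are.

**LEMMA 4.2.** *For the real instance there are random continuous functions $s_n:\mathbb R/\mathbb Z\to[0,\infty)$ such that w.h.p., for all cuts $c$,*
$$M-D_c=\sigma n\,s_n(t_c)+\frac{\mu x_c^2}4+O\bigl(n^{3/4}+\sqrt{nx_c}\,\ln n\bigr). \tag{4.1}$$
*In the uniform topology, $s_n$ converges in distribution to $\max B-B$, where $B$ is a standard Brownian bridge.*

*Proof.* Put $Z_c=D_c-\mathbb ED_c$. Suppose that a side of $c$ and a side of $c'$ have symmetric difference of size $j$. Then $Z_c-Z_{c'}$ is a sum of $j(n-j)$ independent terms $\pm(d_e-\mu)$. By Hoeffding's inequality, w.h.p. all such pairs satisfy
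$$|Z_c-Z_{c'}|\le\sqrt{jn}\,\ln n. \tag{4.2}$$

Define $B_n(k/m)=(Z_{c_k}-Z_{c_0})/(\sigma n)$ for $0\le k<m$, set $B_n(1)=0$, and interpolate linearly. An increment of $B_n$ between grid points a distance $t$ apart has variance $t(1-t)+o(1)$. It involves $O(n^2t)$ independent terms of size $O(1/n)$, so its fourth moment is $O(t^2)$. The central limit theorem and Kolmogorov's tightness criterion show that $B_n$ converges in distribution to $B$. Put $s_n=\max B_n-B_n$.

Given $c$, represent $t_c$ in $[0,1)$ and take $k=\lfloor mt_c\rfloor$. Suitable sides of $c$ and $c_k$ differ in $O(x_c+1)$ nodes. Thus (4.2) gives
$$D_c=\frac{\mu(n^2-x_c^2)}4+Z_{c_0}+\sigma nB_n(t_c)+O\bigl(\sqrt{n(x_c+1)}\,\ln n\bigr).$$
The error term exceeds $\mu x_c^2/4$ by at most $O(n^{3/4})$. Also, $\max B_n$ is attained at a grid point, which corresponds to a cut $c_k$ of skew at most $1$. Hence
$$M=\mu n^2/4+Z_{c_0}+\sigma n\max B_n+O(n^{3/4}),$$
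and (4.1) follows by subtraction. □

Vervaat's theorem [14] says that a Brownian bridge, shifted cyclically to start at its minimum and measured from that minimum, is a standard Brownian excursion. Applying it to $-B$, we obtain
$$\Xi_n:=\int_0^1\sqrt{s_n(t)}\,dt\longrightarrow\Xi\qquad\text{in distribution.} \tag{4.3}$$

Clearly $\Xi>0$ almost surely. Moreover, $\Xi$ has no atoms. To see this, let $I$ be $[0,\frac12]$ or $[\frac12,1]$. In Lévy's construction of $B$, condition on everything except the Gaussian coefficient of the tent function supported on $I$. Among the values of this coefficient for which $B$ attains its maximum outside the interior of $I$, the integral $\int\sqrt{\max B-B}$ is strictly decreasing. It therefore takes any given value at most once. Every path attains its maximum outside the interior of one of the two intervals, so the claim follows.

## 5. Balancing.

A lead for the heaviest cut can be converted into spare capacity on all other links. For later use we allow some routes to be prescribed.

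**LEMMA 5.1.** *Consider any instance with demands at most $D$ and a heaviest cut $c^*=\{g,h\}$. Let $\Delta\ge0$, and let $V$ be a set of demands crossing $c^*$, of total size at most $M/2-\Delta$. Suppose that a routing of $V$ satisfies*
$$D_c+2W_c\le M-2\Delta\qquad\text{for all }c\neq c^*.$$
*Then it can be extended, by a polynomial algorithm, to a routing of all the demands in which*

1. *no route contains both $g$ and $h$;*
2. *$|L_g-L_h|\le3D$;*
3. *$L_k\le M/2-\Delta+3D/2$ for $k\notin c^*$.*

*Proof.* Give $g$ and $h$ capacity $M/2$, give the other links capacity $M/2-\Delta$, and subtract the loads due to $V$. The remaining capacities are nonnegative. By hypothesis they satisfy the cut condition for the demands outside $V$. Proposition 2.1(a) supplies a split routing of these demands.

The total load on $g$ and $h$ is at most $M=D_{c^*}$, so no traffic passes through both. We may therefore route every demand not crossing $c^*$ so as to avoid $c^*$, without changing any load. Apply Proposition 2.1(b) to the demands outside $V$ which cross $c^*$. Afterwards $L_g+L_h=M$, and neither load exceeds $M/2+3D/2$. □

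The remaining imbalance will be removed using a few demands held in reserve.

**LEMMA 5.2.** *Fix $b>0$. Let $r$ be even, let $q\ge2$, and let $a_1,\dots,a_r$ be independent copies of $\lfloor qd\rfloor$. Let $T\subseteq[-bq,bq]$ be a set of integers with equally many even and odd members and with $|T|\ge q2^{-r/2}$. Then some sum $\sum\pm a_i$ lies in $T$ with probability tending to $1$ as $r\to\infty$, uniformly in $q$ and $T$.*

*Proof.* Let $v$ be the variance of $a_1$ and $\psi$ its characteristic function. Every point probability of $a_1$ is $O(1/q)$, so $\int_{-\pi}^{\pi}|\psi|^2=O(1/q)$ by Parseval's identity.

By restricting the sample underlying $a_2$ to $[\alpha,\alpha+\frac14]$, we see that $\mathbb P(a_1-a_2=k)=\Omega(1/q)$ for $1\le k\le q/2$. It follows that $v=\Theta(q^2)$ and that
$$1-|\psi(t)|^2=\mathbb E\bigl[1-\cos t(a_1-a_2)\bigr]=\Omega\bigl(\min(1,q^2t^2)\bigr)\qquad(|t|\le\pi).$$
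The third absolute central moment is $O(q^3)$.

These bounds make the usual Fourier proof of the local limit theorem uniform in $q$. For a sum of $j$ terms, use Taylor expansion on $|t|\le K/(q\sqrt j)$ with $K$ large, the Gaussian bound on $|\psi|$ up to $|t|=1/q$, and Parseval's bound beyond. Thus a sum $S$ of $j$ of the $a_i$, with any fixed signs, satisfies
$$\mathbb P(S=z)=\frac1{\sqrt{2\pi jv}}\left(\exp\Bigl(-\frac{(z-\mathbb ES)^2}{2jv}\Bigr)+o(1)\right) \tag{5.1}$$
uniformly as $j\to\infty$.

Let $X$ count the sign vectors with exactly $r/2$ plus signs whose sum lies in $T$. Put $\rho=(2\pi rv)^{-1/2}$. These sums have mean $0$, so (5.1) gives
$$\mathbb EX=(1+o(1))\binom r{r/2}|T|\rho\longrightarrow\infty.$$

Consider two such vectors which agree in $j$ coordinates. Pairs with $j\in\{0,r\}$ contribute at most $2\,\mathbb EX$ to $\mathbb EX^2$. Otherwise the two sums are $S+S'$ and $S-S'$, where $S$ and $S'$ are independent sums of $j$ and $r-j$ terms. The two sums have the same parity, so there are only $|T|^2/2$ ways for both to lie in $T$, each of which determines $S$ and $S'$.

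If $|j-r/2|\le r^{2/3}$, each way has probability at most $(2+o(1))\rho^2$ by (5.1). The other pairs form a fraction $o(1/r)$ of all pairs, and for them each way has probability $O(q^{-2})=O(r\rho^2)$. Hence $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$, and Chebyshev's inequality completes the proof. □

We now choose the reserve. Put $r=2\lceil n^{1/4}\rceil$ and
$$R_1=\{\{i,i+m\}:1\le i\le r\},\qquad R_2=\{\{i,i+m\}:\lfloor n/4\rfloor<i\le\lfloor n/4\rfloor+r\}.$$
Call one of these sets *usable* if all its members cross the heaviest cut. Their positions are near $0$ and $1/2$, respectively, so by (G1) and Lemma 4.1, w.h.p. at least one is usable. To bound $L^{\rm opt}$ from above, it therefore suffices to fix $R\in\{R_1,R_2\}$ and show that, with probability $1-o(1)$, either $R$ is unusable or the bound holds. We never condition on usability.

Let $(\hat d_e)$ be the instance to be solved, either $(d_e)$ or $(a_e/q)$. A *sketch* of it is an instance $(\tilde d_e)$ with entries in $[0,\alpha+1]$ which vanishes on $R$ and satisfies
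$$\sum_{e\notin R}|\hat d_e-\tilde d_e|\le1.$$
Passing to a sketch changes every load, cut demand, and waste by $O(n^{1/4})$.

Let $\tilde c=\{g,h\}$ be the heaviest cut of the sketch, with ties broken by a fixed rule, and let $\tilde M$ be its demand. Call a routing $\phi$ of the demands outside $R$ *good* if, measured in the sketch,

* no route contains both $g$ and $h$;
* $|L_g-L_h|\le3(\alpha+1)$;
* all other loads are at most $\tilde M/2-n^{1/3}/4$.

The set of good routings depends only on the sketch.

Suppose that the conclusion of Lemma 4.1 holds and $n$ is large. Then $\tilde c=c^*$. Applying Lemma 5.1 to the sketch, with $V=\emptyset$ and the largest admissible $\Delta$, produces a good routing, because $\Delta\ge n^{1/3}/3$.

If $R$ is usable, every extension of a good routing $\phi$ to $R$ has $L_g+L_h=M$ in the true instance, and all other loads are below $M/2$. Its ringload is therefore exactly
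$$L^*+\frac12\Bigl|\,Y_\phi+\sum_{e\in R}\pm\hat d_e\Bigr|. \tag{5.2}$$
Here $Y_\phi$ is the value of $L_g-L_h$ due to the true demands outside $R$, and the signs are ours to choose. Note that $|Y_\phi|\le3\alpha+4$. For the integer instance we use (5.2) multiplied by $q$, so that $Y_\phi$ is an integer.

*Proof of Theorem* 3.3. The algorithm tries both choices of $R$. It takes the sketch which agrees with the true instance outside $R$ and computes a good routing $\phi$ as above. Then $Y_\phi$ is independent of the demands in $R$.

(a) Apply Lemma 5.2 with $T=\{-Y_\phi,1-Y_\phi\}$. W.h.p. suitable signs exist, and dynamic programming finds them in time polynomial in $n$ and $q$. By (5.2), the ringload is an integer in $[L^*,L^*+\frac12]$, so it equals $\lceil L^*\rceil$.

(b) Take $r_1=2\lceil\log_2n\rceil$ members of $R$. Apply Lemma 5.2 to their values $\lfloor nd_e\rfloor$, with $q=n$ and $T=\{-\lfloor nY_\phi\rfloor,1-\lfloor nY_\phi\rfloor\}$. An exhaustive search of the $O(n^2)$ sign choices w.h.p. reduces the imbalance to a number $Y'$ with $|Y'|\le(r_1+2)/n$.

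Add $Y'$ to one of the remaining $r-r_1$ reserved demands. The resulting list is within total variation distance $o(1)$ of a list of independent uniform numbers. Yakir [15] proved that the Karmarkar–Karp differencing algorithm partitions $N$ independent uniform numbers with expected difference $N^{-\Theta(\log N)}$. By Markov's inequality, it w.h.p. finds signs for our list whose sum has absolute value at most $n^{-\gamma\ln n}$. Reverse all these signs if necessary, so that the modified number has a plus sign, and apply (5.2). □

## 6. Counting.

To do better we need many good routings. This section concerns the real instance, and we abbreviate $A_n$ to $A$.

**THEOREM 6.1.** *For every $\varepsilon>0$, the following statements hold w.h.p.*

(a) *At most $\exp(A(\Xi_n+\varepsilon))$ routings have ringload at most $L^*+\sqrt n$.*

(b) *There is a set $V$ of at most $n^2/\ln n$ demands, all crossing $c^*$ and of skew at least $2$, such that at least $\exp(A(\Xi_n-\varepsilon))$ routings of $V$ satisfy*
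$$D_c+2W_c\le M-n^{1/3}\qquad\text{for all }c\ne c^*. \tag{6.1}$$

By Lemma 5.1, each routing in (b) extends to one of ringload at most $L^*+\frac32(\alpha+1)$. Thus the two parts determine the number of nearly optimal routings to first order in the exponent.

The reason for the square root in $\Xi_n$ is simple. A cut $c_k$ can afford a waste of about $\sigma ns_n/2$. By (G3), sending a demand of skew $x$ the long way adds to the waste of $x$ such cuts. Counting the affordable choices resembles counting partitions of an integer into distinct parts, and the logarithm of that count grows like the square root of the integer.

Set
$$\theta=\pi\sqrt{\frac{\kappa}{12\sigma n}},\qquad F_1(u)=\ln(1+\exp(-u)),\qquad F_2(u)=\frac{u}{1+\exp u}.$$
Then $A=\sigma n^2\theta$. Both $F_1$ and $F_2$ have integral $\pi^2/12$ over $[0,\infty)$, and both $F_1$ and $F_1+F_2$ are decreasing. In all sums below, $x$ is a positive integer with the parity of $n$.

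**LEMMA 6.2.** *For $F\in\{F_1,F_2\}$,*
$$\sum_{x\le X}\mathbb E\,F(\theta xd/y)=(y+o(1))\frac{A}{2n},$$
*uniformly for $n/\ln n\le X\le n$ and for $y>0$ in any bounded set.*

*Proof.* First fix $y$ and put $U=\theta X/y$, so that $\ln U=(\frac12+o(1))\ln n$. Since $F$ has bounded variation, the sum is
$$\frac12\,\mathbb E\int_0^XF(\theta xd/y)\,dx+O(1)=\frac y{2\theta}\int_0^\infty F(u)\,K(u/U)\,du+O(1),$$
where $K(z)=\mathbb E[d^{-1}\mathbf 1_{d\ge z}]$.

As $z\to0$, we have $K(z)\to\kappa$ if $\alpha>0$, and $K(z)\sim f(0)\ln(1/z)$ if $\alpha=0$. In both cases $K(u/U)/\kappa$ tends to $1$ and is $O(1+|\ln u|)$. By dominated convergence, the sum is asymptotic to $y\kappa\pi^2/(24\theta)=yA/(2n)$.

For $F_1$ and $F_1+F_2$ the sums are nonnegative and increasing in $y$ and $X$, so the convergence is uniform. Subtraction gives uniformity for $F_2$. □

*Proof of Theorem* 6.1. Fix a small $\eta>0$. By tightness there is a finite family of nonnegative Lipschitz functions on $\mathbb R/\mathbb Z$ such that, with probability at least $1-\eta$ for all large $n$, some member $w$ satisfies
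$$\max_t\bigl|\sqrt{s_n(t)}-w(t)\bigr|<\eta. \tag{6.2}$$
It suffices to fix $w$ and prove that, outside an event of probability $o(1)$, condition (6.2) implies (a) and (b) with $\varepsilon=6\eta$. We do not condition on (6.2), so the demands remain independent.

(a) Put $y=w+\eta$ and $\lambda_k=\theta/y(2k/n)$. By (2.1), (4.1), and (6.2), any routing with ringload at most $L^*+\sqrt n$ has
$$W_{c_k}\le\tfrac12\sigma n\bigl(y(2k/n)^2+o(1)\bigr).$$
Consequently,
$$\sum_{k\in\mathbb Z_n}\lambda_kW_{c_k}\le\frac A2\Bigl(\int y+o(1)\Bigr).$$

For a demand $e$ of positive skew, let $\Lambda_e$ be the sum of $\lambda_k$ over the $x_e$ indices in (G3). For skew zero put $\Lambda_e=0$ and call either route long. The left side of the last inequality is at least the sum of $\Lambda_ed_e$ over the demands sent the long way. Hence the number of routings in question is at most
$$\exp\Bigl(\frac A2\Bigl(\int y+o(1)\Bigr)\Bigr)\prod_e\bigl(1+\exp(-\Lambda_ed_e)\bigr). \tag{6.3}$$

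If $x_e\le n/\ln n$, then (G1) gives $\Lambda_e\ge\theta x_e/(y(t_e)+o(1))$. In every case $\Lambda_e\ge\theta x_e/\max y$. For each $i$, the demands $\{i,i+\ell\}$ have position $2i/n$, with one of each skew. Lemma 6.2 therefore gives
$$\mathbb E\sum_eF_1(\Lambda_ed_e)\le\frac A2\Bigl(\int y+o(1)\Bigr).$$
Here the demands of skew above $n/\ln n$ contribute $o(A)$, as we see by subtracting the cases $X=n$ and $X=n/\ln n$ of the lemma. Those of skew zero contribute $O(n)$.

The sum has variance $O(n^2)=o(A^2)$, so it is within $o(A)$ of its mean w.h.p. Thus (6.3) is at most $\exp(A(\int y+o(1)))$. Since $\int y\le\Xi_n+2\eta$, this proves (a).

(b) Now put $y=(w-3\eta)^+$ and $J=\lceil\ln n\rceil$. Call a skew $x$ *allowed* if $2\le x\le n/\ln n$ and the corresponding length $(n-x)/2$ is not divisible by $J$. Let $V$ consist of the demands $e$ of allowed skew with $y(t_e)>0$.

Given the demands, route the members of $V$ independently, sending $e$ the long way with probability
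$$p\bigl(\theta x_ed_e/y(t_e)\bigr),\qquad\text{where } p(u)=\frac1{1+\exp u}.$$
Until the last paragraph of the proof, probabilities refer to the demands and these choices together.

*Entropy.* Let $P$ be the conditional probability, given the demands, of the routing actually chosen. Then $-\ln P$ is a sum of independent terms with bounded second moments. The term for $e$ has mean
$$\mathbb E\,(F_1+F_2)\bigl(\theta x_ed_e/y(t_e)\bigr).$$
Because $F_1+F_2$ is decreasing, omitting the skew $1$ and every $J$th skew loses only a fraction $O(1/J)$ of the sum in Lemma 6.2, plus $O(1)$. That lemma and Chebyshev's inequality show that w.h.p.
$$-\ln P\ge A\Bigl(\int y-\eta\Bigr). \tag{6.4}$$

*Waste.* Fix a cut $c$. Write $\nu(x,z)=\mathbb E[d\,p(\theta xd/z)]$, with $\nu(x,0)=0$; this is increasing in $z$. Let $y^+$ and $y^-$ be the maximum and minimum of $y$ within distance $4x_c/n$ of $t_c$. Let $\bar y$ be its maximum within distance $2x_c/n+2/\ln n$ of $t_c$.

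By (G1), a demand of $V$ which can contribute to $W_c$ has $y(t_e)\le\bar y$. If also $x_e<x_c$, then $y^-\le y(t_e)\le y^+$. Counting short and long routes by (G2), we get
$$2\,\mathbb EW_c\le\mu\sum_x(x_c-x)^++2\sum_xx\,\nu(x,\bar y)+x_c\sum_{x<x_c}\bigl(\nu(x,y^+)-\nu(x,y^-)\bigr), \tag{6.5}$$
where the sums run over allowed skews. We bound the three terms in turn.

Taken over all positive skews, the first sum would be at most $x_c^2/4$. At least $x_c/(4J)-2$ skews not exceeding $x_c/2$ are omitted. So the first term is at most
$$\mu x_c^2/4-\mu x_c^2/(8J)+O(x_c).$$

Since $x\,\nu(x,z)=(z/\theta)\,\mathbb EF_2(\theta xd/z)$, Lemma 6.2 bounds the second term by
$$\sigma n(\bar y^2+o(1))=\sigma n\,y(t_c)^2+O(x_c)+o(n).$$

In the third term the summands are nonnegative, so we may sum over all positive $x$ of the right parity. Comparison with an integral gives $\sum_x\nu(x,z)=z\ln2/(2\theta)+O(1)$, uniformly in $z\ge 0$. As $y^+-y^-=O(x_c/n)$ and $1/\theta=O(\sqrt n)$, the third term is $O(x_c^2/\sqrt n+x_c)$.

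In particular, $\mathbb EW_c=O(x_c^2+n)$. The waste is a sum of independent bounded nonnegative terms. By Bernstein's inequality, w.h.p. every cut satisfies
$$W_c\le\mathbb EW_c+O\bigl((x_c+\sqrt n)\ln n\bigr).$$
Combining these estimates with (4.1), we obtain, w.h.p. for all $c$,
$$M-D_c-2W_c\ge\sigma n\bigl(s_n(t_c)-y(t_c)^2\bigr)+\frac{\mu x_c^2}{10J}-o(n). \tag{6.6}$$
Indeed, the error terms are $o(n)$ when $x_c\le n^{2/3}$, and those depending on $x_c$ are $o(x_c^2/J)$ otherwise.

Under (6.2) we have $s_n\ge y^2$ everywhere. There are three cases.

1. If $x_c>n^{2/3}$, the right side of (6.6) is at least $n$.
2. Suppose that $x_c\le n^{2/3}$ and some member of $V$ does not cross $c$. Then (G1) gives $w(t_c)\ge3\eta-o(1)$, whence $\sqrt{s_n(t_c)}\ge y(t_c)+\eta$. The right side of (6.6) is at least $\sigma\eta^2n/2$.
3. Otherwise every member of $V$ crosses $c$. Then $W_c=0$, and Lemma 4.1 gives (6.1) unless $c=c^*$.

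The cut $c^*$ must fall in the third case, since the left side of (6.6) is not positive there. Hence all members of $V$ cross $c^*$, and (6.1) holds.

Finally, apply Markov's inequality to the conditional probability of failure given the demands. Outside an event of probability $o(1)$, demands satisfying (6.2) give conditional probability at least $1/2$ to routings satisfying both (6.1) and (6.4). There are therefore at least $\frac12\exp(A(\int y-\eta))$ such routings. Since $\int y\ge\Xi_n-4\eta$, this proves (b). □

## 7. The exponent.

It remains to show that the gap is about the reciprocal of the number of nearly optimal routings. The difficulty is that the set of these routings depends on the demands. We overcome it by using the leading digits of the demands to select the routings and the later digits to spread out their imbalances.

**THEOREM 7.1.** *For every $\varepsilon>0$ and every choice of $q=q(n)\ge2$, the integer instance w.h.p. satisfies*
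$$\bigl\lfloor q\exp(-A(\Xi_n+\varepsilon))\bigr\rfloor\le L^{\rm opt}-\lceil L^*\rceil\le\bigl\lfloor q\exp(-A(\Xi_n-\varepsilon))\bigr\rfloor ,$$
*where $\Xi_n$ is defined from the underlying real instance.*

*Proof.* If $q<n^2$, the left side is zero for large $n$, and Theorem 3.3(a) applies. So assume that $q\ge n^2$.

Fix $R$ as in section 5. For $e\notin R$, obtain $\tilde d_e$ by rounding $d_e$ down to a point of $\alpha+n^{-2}\mathbb Z$. With zeros on $R$, this is a sketch of both $(d_e)$ and $(a_e/q)$. W.h.p. all three instances have the same heaviest cut $\tilde c=\{g,h\}$.

Given the sketch, the $d_e$ are independent and have densities bounded by $O(n^2)$. Thus the $a_e$ are conditionally independent, and for every integer $z$,
$$\mathbb P(a_e=z\mid\text{sketch})=O(n^2/q). \tag{7.1}$$

*Upper bound.* Let $N$ be the number of good routings; it is determined by the sketch. The set $V$ of Theorem 6.1(b) is disjoint from $R$, whose members have skew at most $1$, and its total size is $o(M)$. Each routing of $V$ satisfying (6.1) meets the hypotheses of Lemma 5.1 in the sketch, with $\Delta=n^{1/3}/3$. It therefore extends to a good routing. Hence w.h.p.
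$$N\ge\exp(A(\Xi_n-\varepsilon)).$$

Put $z=\lfloor q/N\rfloor$ and $k=2z+2$, so that $k\ge q/N$. For each good $\phi$, let
$$I_\phi=\{-Y_\phi,\,-Y_\phi+1,\,\dots,\,-Y_\phi+k-1\},$$
and let $T$ be the union of these intervals. All the integers $Y_\phi$ have the same parity, so $T$ has equally many even and odd members. Also, $T\subseteq[-bq,bq]$ for a constant $b$.

Two distinct good routings $\phi,\phi'$ differ on some demand $e$ crossing $\tilde c$, since the other routes are forced. Given the sketch, $Y_\phi-Y_{\phi'}$ is therefore $\pm2a_e$ plus terms independent of $a_e$. By (7.1), the intervals $I_\phi$ and $I_{\phi'}$ meet with conditional probability $O(kn^2/q)$.

Let $Q$ count the ordered pairs of good routings whose intervals meet, including equal pairs. Then
$$\mathbb E[Q\mid\text{sketch}]\le N+O(N^2kn^2/q)=O(N^2kn^2/q).$$
So w.h.p. $Q\le N^2kn^3/q$, and the Cauchy–Schwarz inequality gives
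$$|T|\ge\frac{(Nk)^2}{\sum_{\phi,\phi'}|I_\phi\cap I_{\phi'}|}\ge\frac{(Nk)^2}{Qk}\ge\frac q{n^3}.$$

The set $T$ depends only on the demands outside $R$. By Lemma 5.2, w.h.p. there are a good $\phi$ and signs such that
$$0\le Y_\phi+\sum_{e\in R}\pm a_e\le2z+1.$$
If $R$ is usable, (5.2) gives a routing of ringload at most $L^*+z+\frac12$. Ringloads are integers and $2L^*$ is an integer, so $L^{\rm opt}\le\lceil L^*\rceil+z$, as required.

*Lower bound.* Let $\mathcal G$ be the set of routings of all the demands whose ringload in the sketch is at most $\tilde M/2+n^{1/3}$. This set is determined by the sketch. By Proposition 2.1(b), it contains every optimal routing of the integer instance. Its members have ringload at most $L^*+\sqrt n$ in the real instance. Theorem 6.1(a) therefore shows that w.h.p.
$$|\mathcal G|\le\exp(A(\Xi_n+\varepsilon/2)).$$

Put $u=q/(n^3|\mathcal G|)$. For each member of $\mathcal G$, the difference $L_g-L_h$ in the integer instance contains a term $\pm a_e$ for any $e$ crossing $\tilde c$. If $u\ge1$, then by (7.1) the conditional probability that some member has $|L_g-L_h|\le u$ is
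$$O(|\mathcal G|\,un^2/q)=O(1/n).$$
Since $\tilde c$ is a heaviest cut, (2.1) shows that every routing has ringload at least $L^*+|L_g-L_h|/2$. Thus w.h.p. either $u<1$ or $L^{\rm opt}-L^*>u/2$.

Write $u_0=q\exp(-A(\Xi_n+\varepsilon))$. If $u_0<1$ there is nothing to prove. Otherwise $u\ge4u_0$ for large $n$, and
$$L^{\rm opt}-\lceil L^*\rceil\ge u/2-1/2\ge u_0.\qquad\square$$

*Proof of Theorem* 3.2. Outside an event of probability $o(1)$, Theorem 7.1 shows that $L^{\rm opt}=\lceil L^*\rceil$ if $\Xi_n>(\ln q)/A+\varepsilon$, and that equality fails if $\Xi_n\le(\ln q)/A-\varepsilon$. Use (4.3) and let $\varepsilon\to0$, recalling that $\Xi$ is finite, positive, and atomless. □

*Proof of Theorem* 3.1. Take $q=2^{n^2}$. Replacing $(d_e)$ by $(a_e/q)$ changes both $L^{\rm opt}$ and $L^*$ by at most $n^2/q$. Since $A=o(n^2)$ and $\Xi_n$ is tight, this error and the rounding errors in Theorem 7.1 are negligible. Hence for the real instance,
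$$\frac1A\ln\frac1{L^{\rm opt}-L^*}-\Xi_n\longrightarrow0$$
in probability, and (4.3) finishes the proof. □

## 8. Conclusions.

For the random integer demands considered here, the rounded-up linear programming bound is w.h.p. exact until the demands are on the order of $A_n$ digits long. This accords with the trend observed in [11], although our limit theorems give no numerical guarantees for rings as small as those tested there.

For real demands, the usual way of using the linear program cannot reach the optimum. Following [11], call a split routing *minimal* if no link's load can be lowered without raising another's. An *unsplitting* is a routing which agrees with it on all the demands that it does not divide.

**PROPOSITION 8.1.** *In the real instance, w.h.p. every unsplitting of every minimal optimal split routing has ringload at least $L^*+\frac12n^{-n-3}$, and none is optimal.*

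*Proof.* Fix a node $i$ and list the other nodes clockwise from it. By [11, Proposition 4.1], if $\{i,j\}$ sends any traffic counterclockwise from $i$, then no later demand $\{i,j'\}$ sends any clockwise. So in an unsplitting, the demands leaving $i$ clockwise form an initial segment of the list. At most $n^n$ routings have this property at every node.

For each such routing and each cut $\{g,h\}$, the probability that $|L_g-L_h|\le n^{-n-3}$ is $O(n^{-n-3})$. A union bound, together with (2.1) at the heaviest cut, gives the first assertion. The second follows from Theorem 3.1, since $n\ln n=o(A_n)$ and $\Xi>0$. □

For demands uniform on $[0,1]$, three very different errors have now appeared. Our polynomial algorithm achieves $\exp(-\Omega(\ln^2n))$. The best unsplitting of a minimal solution cannot beat $\exp(-O(n\ln n))$. The exponent of the true gap has order $n^{3/2}\sqrt{\ln n}$. We do not know whether a polynomial algorithm can improve on the first of these.
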